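# How Many Arms Does the FTRL–FTPL Equivalence Survive? Exact Thresholds for Tsallis and Hybrid Regularizers

Claude

*Autonomous unpublished manuscript*

## Abstract

With two arms, Follow-the-Regularized-Leader (FTRL) can be reproduced exactly by Follow-the-Perturbed-Leader (FTPL) with correlated perturbations. We ask for the largest number of arms at which this remains possible for a given regularizer, and determine it for every Tsallis entropy. For exponent $q$, it is $3$ when $q<1$, infinite when $q=1$, and $2+\lfloor 1/(q-1)\rfloor$ when $q>1$. The equivalence can therefore break at any prescribed number of arms beyond two. The main step is to prove that a perturbation exists all the way up to this threshold, which extends a recent result for $q=3/2$ to all exponents and dimensions. We also determine the threshold for the hybrids of Tsallis entropy with Shannon entropy and with the Shannon entropy of the complement. For the latter, it drops from three to two at an explicit weight.

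## 1 Introduction

A policy for the $K$-armed bandit problem converts estimated cumulative losses into a distribution over arms. FTRL does so by solving a regularized optimization problem, whereas FTPL adds noise to the estimates and plays the best arm [5]. In discrete choice theory, these are the perturbed utility model [3] and the additive random utility model [9].

Under mild conditions every perturbation induces a regularizer [4], and with two arms the converse holds [2]. Shannon entropy corresponds to Gumbel perturbations for all $K$. In contrast, no perturbation reproduces the log-barrier [4, Proposition 2.2] or a Tsallis entropy with exponent in $(0,1)$ [6, Theorem 8] once $K\ge4$.

Lee et al. [7] showed that conclusions drawn from the two-armed correspondence can already fail with three arms. They also proposed imitating two hybrid regularizers by perturbations: Tsallis entropy plus Shannon entropy, as in [13], and Tsallis entropy plus the Shannon entropy of the complement, as in [12]. This suggests treating the number of arms as the unknown:

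*Given a regularizer, up to how many arms is FTRL exactly an FTPL policy?*

The closest work is the preprint [1]. It asks when entmax [11], the map given by Tsallis exponents $q>1$, can be sampled with additive noise. For $q=3/2$, it proves existence with four alternatives and impossibility with five. The entmax part of our question was thus raised there, and that case of our theorem is due to [1].

**Contribution** We compute the threshold for the whole Tsallis family.

**Proposition 1.1** (Tsallis, informal). *FTRL with Tsallis exponent $q$ is an FTPL policy on three arms if and only if $q\le2$. On $K\ge4$ arms, it is one if and only if $1\le q\le 1+1/(K-2)$.*

The obstructions are elementary, and our main contribution is existence for every $K$. Existence requires a derivative of order $K-1$ of an implicitly defined function to have the same sign everywhere. We write this derivative as a residue and reduce its positivity to two inequalities that each involve a single arm.

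**Proposition 1.2** (hybrid, informal). *For $q<1$, the hybrid with Shannon entropy is an FTPL policy on exactly two or three arms. The same holds for the hybrid with the complement entropy up to an explicit weight, above which only two arms are possible.*

## 2 Preliminaries

### 2.1 FTRL and FTPL policies

We consider regularizers $V(p)=\sum_i v(p_i)$. Here $v$ is real analytic with $v''>0$ on $(0,1)$, and is extended to the endpoints by its limits. Given the reward vector $\nu=-\eta_t\hat L_t$, FTRL samples from
$$\varphi(\nu)=\arg\max_{p\in\mathcal P_{K-1}}\{\langle p,\nu\rangle-V(p)\},$$
where $\mathcal P_{K-1}$ is the probability simplex. The map $\varphi$ is continuous and is the gradient of the optimal value $\Phi(\nu)$.

Let $g$ be the inverse of $v'$, extended by zero below $v'(0+)$. Then
$$\varphi_i(\nu)=g(\nu_i+s),\qquad\text{where}\quad\sum_j g(\nu_j+s)=1. \tag{1}$$
In particular, $\varphi_i(\nu)\to0$ as $\max_j\nu_j-\nu_i\to\infty$.

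**Definition 2.1.** The function $v$ is *$K$-representable* if there is a random vector $r\in\mathbb R^K$ such that, for every $\nu\in\mathbb R^K$, the maximizer of $\nu_i+r_i$ is almost surely unique and has distribution $\varphi(\nu)$. The *threshold* $\kappa(v)$ is the supremum of such $K$.

The coordinates of $r$ may be dependent, but its law may not depend on $\nu$. Letting $\nu_K\to-\infty$ shows that $K$-representability implies $(K-1)$-representability. Multiplying $v$ by a positive constant or adding an affine function does not change $\kappa(v)$.

### 2.2 Tsallis and hybrid regularizers

For $q\in\mathbb R$, define $v_q$ by $v_q''(p)=p^{q-2}$. The exponents $q=0,\frac12,1,2$ give the log-barrier, Tsallis-INF [14], exponential weights and sparsemax [8], respectively. The complement entropy is $\bar v(p)=(1-p)\log(1-p)$.

Throughout, we write
$$n=K-1,\qquad \gamma(p)=1/v''(p),\qquad h(p)=\gamma'(p).$$
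At $x=v'(p)$, we have $g'(x)=\gamma(p)$ and $g''(x)=\gamma(p)h(p)$.

## 3 From regularizers to perturbations

The proofs for this section are in Appendix A. The first lemma is a form of the Williams–Daly–Zachary theorem [9] that allows arms of zero probability.

**Lemma 3.1.** *The function $v$ is $K$-representable if and only if $F(y):=\varphi_K(-y,0)$ has a nonnegative increment over every rectangle in $\mathbb R^n$. In that case, $F$ is the distribution function of $(r_j-r_K)_{j\le n}$.*

The derivatives of $F$ follow from the usual contour argument for Lagrange inversion. For $p\in\operatorname{Int}\mathcal P_{K-1}$, put $g_i(s)=g(v'(p_i)+s)$ and $M=\sum_i g_i$.

**Lemma 3.2.** *If $\varphi(\nu)=p\in\operatorname{Int}\mathcal P_{K-1}$ and $1\le k\le n$, then*
$$(-1)^k\partial_1\cdots\partial_k\varphi_K(\nu)=(k-1)!\operatorname*{Res}_{s=0}\frac{g_1'\cdots g_k'\,g_K'}{(M-1)^k}=\Big(\frac1{M'}\frac{d}{ds}\Big)^{k-1}\frac{g_1'\cdots g_k'\,g_K'}{M'}\bigg|_{s=0}. \tag{2}$$

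Let $\rho_K(p)$ denote (2) for $k=n$. This is the candidate density of the perturbation differences.

**Lemma 3.3.** *If $v$ is $K$-representable, then (2) is nonnegative for all $k$ and $p$. Conversely, let $K\ge3$ and suppose that $\rho_K\ge0$ on $\operatorname{Int}\mathcal P_{K-1}$. Then $v$ is $K$-representable under either of the following conditions:*

- *(a) $v'(0+)=-\infty$;*
- *(b) $v'$ extends to an analytic bijection of $(0,\infty)$ with positive derivative, and its inverse $g$, extended by zero, belongs to $C^{K-2}(\mathbb R)$.*

Write $\gamma_i=\gamma(p_i)$, $h_i=h(p_i)$, $S=\sum_i\gamma_i$ and $\bar h=\sum_i\gamma_ih_i/S$. For $k=2$, the quantity (2) has the sign of
$$h_1+h_2+h_K-\bar h. \tag{3}$$

## 4 Exact threshold for Tsallis entropies

**Theorem 4.1.** *For every $q\in\mathbb R$,*
$$\kappa(v_q)=\begin{cases}3,&q<1,\\ \infty,&q=1,\\ 2+\lfloor 1/(q-1)\rfloor,&q>1.\end{cases}$$

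For $q>1$, put $a=1/(q-1)$ and rescale so that $g(x)=x_+^a$. The theorem then says that a perturbation exists exactly when $a\ge K-2$. For $K\ge5$, existence rests on the following inequality.

**Proposition 4.2.** *Let $n\ge4$ be an integer and $n-1<a<n$. For all $x_1,\dots,x_{n+1}>0$,*
$$\operatorname*{Res}_{s=0}\frac{\prod_i(x_i+s)^{a-1}}{\big(\sum_i[(x_i+s)^a-x_i^a]\big)^n}>0.$$

The matching obstruction is a packing argument near the set where an arm's probability vanishes.

**Proposition 4.3.** *If $a\ge1$ and the regularizer with $g(x)=x_+^a$ is $K$-representable, then $a\ge K-2$.*

**Corollary 4.4.** *For every $K\ge3$, the Tsallis entropy with $q=(K-1)/(K-2)$ gives an FTPL policy on $K$ arms but not on $K+1$ arms.*

The proofs are in Appendix B.

*Remark 4.5.* The condition $a\ge n-1$ also determines when the Clayton generator $(1-x)_+^a$ defines an $n$-dimensional copula [10]. There, the generator is applied to an explicit sum. Here, the implicit normalization in (1) produces derivative terms of both signs, and Proposition 4.2 shows that they impose no further restriction.

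## 5 Exact thresholds for hybrid regularizers

We next consider the two hybrids named in [7]. The proofs are in Appendix C.

**Theorem 5.1.** *Let $q<1$ and $B\ge0$. Then $\kappa(v_q+Bv_1)=3$, and*
$$\kappa(v_q+B\bar v)=\begin{cases}3,&B\le(2-q)2^{1-q},\\2,&B>(2-q)2^{1-q}.\end{cases}$$

For example, the regularizer $-\sqrt p+\beta(1-p)\log(1-p)$ of [12] is 3-representable exactly when $\beta\le3\sqrt2/8\approx0.53$.

Within the Tsallis family, forming hybrids preserves representability for up to four arms.

**Proposition 5.2.** *For $K\in\{3,4\}$, every finite positive combination of $K$-representable Tsallis entropies is $K$-representable.*

## 6 Conclusion

We determined where the FTRL–FTPL equivalence ends for every Tsallis entropy and for two standard families of hybrids. The regularizers with $q<1$ studied here lose it by four arms, whereas exponents slightly above one keep it for many arms. These results concern exact equality of arm-selection probabilities, so they do not exclude the approximate counterparts proposed in [7]. We leave open whether Proposition 5.2 holds for every $K$, and whether the perturbations can be sampled efficiently.

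## A Proofs of the representation criteria

### A.1 Proof of Lemma 3.1

If $r$ represents $v$, then $F(y)=\Pr[r_j-r_K\le y_j\text{ for all }j\le n]$, which proves necessity.

Conversely, $F$ is continuous, tends to $0$ when any coordinate tends to $-\infty$, and tends to $1$ when all coordinates tend to $+\infty$. If its rectangle increments are nonnegative, it is the distribution function of some $Y\in\mathbb R^n$. Set $r=(Y,0)$ and
$$\tilde\Phi(\nu)=\mathbb E\big[\max_i(\nu_i+r_i)-\max_ir_i\big].$$
This function is finite and convex. Its right derivative in $\nu_i$ is the probability that $i$ is a maximizer. Its left derivative is the probability that $i$ is the unique maximizer.

The right derivative in $\nu_K$ equals $\varphi_K(\nu)$, so $\tilde\Phi-\Phi$ does not depend on $\nu_K$. Take $\nu,\nu'$ with a common last coordinate, and send that coordinate to $+\infty$. Then $\tilde\Phi(\nu)-\tilde\Phi(\nu')\to0$ by dominated convergence. Also $\Phi(\nu)-\Phi(\nu')\to0$, because $\varphi_j\to0$ along the segment for $j\le n$.

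Hence $\tilde\Phi-\Phi$ is constant. Both one-sided derivatives of $\tilde\Phi$ in $\nu_i$ therefore equal $\varphi_i(\nu)$. ∎

### A.2 Proof of Lemma 3.2

Shift $\nu$ so that $\nu_i=v'(p_i)$, and regard $g_i=g(\nu_i+s)$ as a function of both $\nu_i$ and $s$. Since $M'(0)>0$, a small fixed circle around $0$ encloses exactly one zero of $M-1$ for all nearby $\nu$. Thus
$$\varphi_K=\frac1{2\pi\mathrm i}\oint g_K\frac{M'}{M-1}\,ds.$$
We have $\partial_1\frac{M'}{M-1}=\partial_s\frac{g_1'}{M-1}$, so integration by parts gives
$$-\partial_1\varphi_K=\frac1{2\pi\mathrm i}\oint\frac{g_1'g_K'}{M-1}\,ds.$$
Each of $\partial_2,\dots,\partial_k$ then acts only on the denominator, which gives the first equality. The substitution $m=M(s)$ and Cauchy's formula give the second. ∎

### A.3 Proof of Lemma 3.3

Mixed derivatives of a distribution function in distinct variables are nonnegative wherever it is smooth. This proves necessity.

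Under (a), all probabilities are positive. Then $F$ is smooth with $\partial_1\cdots\partial_nF=\rho_K\ge0$, and Lemma 3.1 applies.

Under (b), the implicit function theorem gives $\varphi\in C^{n-1}$. Put $D=(-1)^{n-1}\partial_1\cdots\partial_{n-1}\varphi_K$ and $x_i=\nu_i+s$, with $s$ as in (1). Vary only $\nu_n$. On the half-line where $x_n\le0$, the value of $s$ is constant. On its complement, $s$ is strictly decreasing, so each other $x_i$ vanishes at most once there.

Except at finitely many values of $\nu_n$, one of two cases therefore holds.

- Some $x_i$ is negative. Locally, $\varphi_K$ vanishes if $i=K$ and does not depend on $\nu_i$ otherwise. Thus $\partial_nD=0$.
- All $x_i$ are positive. Then $\partial_nD=-\rho_K\le0$.

Since $D$ is continuous, it is nonincreasing in $\nu_n$. Integrating over the first $n-1$ coordinates shows that the rectangle increments of $F$ are nonnegative. ∎

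## B Proof of Theorem 4.1: Tsallis entropies

We use the following lemma for small $K$.

**Lemma B.1.** *Let $v=\sum_jc_jv_{q_j}$ with $c_j>0$. If all $q_j\le2$, then $\rho_3\ge0$. If all $q_j\in[1,3/2]$, then $\rho_4\ge0$.*

The case $q=1$ of the theorem is the Gumbel representation, and the case $q<1$ is Theorem 5.1 with $B=0$. Every $v$ is 2-representable by Lemma 3.1, since $F$ is then monotone. For $q>2$ and $K=3$, expression (3) at the uniform distribution equals $2h(1/3)<0$. Hence $\kappa(v_q)=2$ for $q>2$.

It remains to treat $a=1/(q-1)\ge1$. Proposition 4.3 gives $\kappa(v_q)\le\lfloor a\rfloor+2$.

If $a$ is not an integer, take $K=\lfloor a\rfloor+2$, so that $n-1<a<n$. Then $g(x)=x_+^a$ belongs to $C^{K-2}$. We have $\rho_K\ge0$ by Lemma B.1 when $K\le4$, and by Proposition 4.2 when $K\ge5$. Lemma 3.3(b) gives $K$-representability.

If $a$ is an integer, let $a'\downarrow a$. The maps (1) converge pointwise, and the condition in Lemma 3.1 passes to the limit. ∎

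### B.1 Proof of Proposition 4.2

Write $f\succeq0$ if all Taylor coefficients of $f(w)$ at $0$ are nonnegative. Write $f\succeq_k0$ if this holds through degree $k$. Both properties are preserved by sums and products.

The residue is homogeneous in $x$, so we may assume that the $x_i$ have mean one. Put $d_i=1-x_i$. Then $d_i<1$ and
$$\sum_id_i=0. \tag{4}$$
Define
$$\varepsilon=1/a<1/3,\qquad t=1-w,\qquad u=t^\varepsilon,\qquad z=1-u.$$
We have $t^{-\lambda}\succeq0$ for $\lambda\ge0$. Also $z=\varepsilon w+O(w^2)$, and for $k\ge1$,
$$0<[w^k]z=\frac\varepsilon k\prod_{j=1}^{k-1}\Big(1-\frac\varepsilon j\Big)\le\frac\varepsilon k. \tag{5}$$

Substitute $s=1/u-1$. Then $x_i+s=(1-d_iu)/u$ and $ds=\varepsilon t^{-\varepsilon-1}dw$. The residue becomes
$$\varepsilon\,[w^{n-1}]\;H\cdot(w/W)^n, \tag{6}$$
where
$$H=t^{n\varepsilon-2}\prod_i(1-d_iu)^{a-1},\qquad W=\sum_i\big[(1-d_iu)^a-x_i^at\big].$$

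Identity (4) lets us remove the terms linear in $d_i$ from both $\log H$ and $W'$. To describe what remains, for $d<1$ and $x=1-d$ define
$$P_d=\frac{(1-du)e^{du}}{xe^d},\qquad G_d=d\,t^{\varepsilon-1}\big[1-(1-du)^{a-1}\big].$$
Then $P_d(0)=1$, and (4) gives
$$\frac H{H(0)}=t^{n\varepsilon-2}\prod_iP_{d_i}^{a-1},\qquad W'=\sum_ix_i^a-\sum_iG_{d_i}. \tag{7}$$

Since $a>n-1$, we have $\binom{a-1}j>0$ for $0\le j\le n-1$. Set
$$b=\binom{a-1}{n-1}\varepsilon^{n-1},\qquad \theta_d=\begin{cases}b\,(d^2/x)^{n-1},&0<d<1,\\0,&d\le0.\end{cases}$$
The next two lemmas show that a possible deficit in the last relevant coefficient of $G_d$ is covered by a surplus in $P_d^{a-1}$.

**Lemma B.2.** *For every $d<1$, we have $P_d^{a-1}-\theta_dw^{n-1}\succeq_{n-1}0$.*

*Proof.* Differentiation gives
$$P_d'=\frac{\varepsilon d^2}x\,t^{2\varepsilon-1}e^{-dz}.$$

If $d\le0$, then
$$(\log P_d)'=\frac{\varepsilon d^2t^{2\varepsilon-1}}{x-|d|z}\succeq0.$$
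Integrating and exponentiating gives $P_d^{a-1}\succeq0$.

If $0<d<1$, write
$$t^{2\varepsilon-1}e^{-dz}=\exp\big((1-2\varepsilon)\log(1/t)-dz\big).$$
By (5), the $k$th coefficient of the exponent is at least $(1-3\varepsilon)/k>0$ for $k\ge1$. Hence $P_d=1+f$, where $f\succeq0$ and $f=(\varepsilon d^2/x)w+O(w^2)$. Now
$$P_d^{a-1}=\sum_{j=0}^{n-1}\binom{a-1}jf^j+O(w^n).$$
Every summand has nonnegative coefficients, and the last one contributes $\theta_dw^{n-1}$. ∎

**Lemma B.3.** *For every $d<1$, we have $G_d+\theta_dw^{n-1}\succeq_{n-1}0$.*

*Proof.* If $d\le0$, the identity $t=u^a$ gives
$$G_d=(a-1)|d|\int_0^{|d|}(u^{-1}+y)^{a-2}\,dy.$$
The logarithmic derivative of $u^{-1}+y$ in $w$ is $\varepsilon/\big(t(1+y-yz)\big)\succeq0$. Since $a>2$, the integrand has nonnegative coefficients. Thus $G_d\succeq0$.

Now let $0<d<1$. Then
$$G_d=d\,t^{2\varepsilon-1}\,\frac{1-(x+dz)^{a-1}}{1-z}=d\,t^{2\varepsilon-1}\sum_{k\ge0}c_kz^k.$$
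Taylor's theorem for $y^{a-1}$ on $[x,1]$ shows that, for some $\xi_k\in(x,1)$,
$$c_k=1-\sum_{j=0}^k\binom{a-1}jx^{a-1-j}d^j=\binom{a-1}{k+1}\xi_k^{a-k-2}d^{k+1}.$$
Therefore $c_k\ge0$ for $k\le n-2$, and $G_d\succeq_{n-2}0$.

It remains to bound the coefficient of degree $n-1$. Since $a<n$,
$$c_{n-2}\ge\binom{a-1}{n-1}d^{n-1},\qquad c_{n-1}=c_{n-2}-\binom{a-1}{n-1}x^{a-n}d^{n-1}.$$
Moreover,
$$[w^{n-1}]\,t^{2\varepsilon-1}z^{n-1}=\varepsilon^{n-1},\qquad [w^{n-1}]\,t^{2\varepsilon-1}z^{n-2}\ge(1-2\varepsilon)\varepsilon^{n-2}\ge\varepsilon^{n-1}.$$
Dropping the nonnegative terms with $k<n-2$, we obtain
$$[w^{n-1}]G_d\ge d\,\varepsilon^{n-1}(c_{n-2}+c_{n-1})\ge b\,d^n(2-x^{a-n}).$$

If $x\ge1/2$, this is nonnegative because $-1<a-n<0$. If $x<1/2$, then $x^{a-1}\le x^{n-2}\le d^{n-2}$, so
$$b\,d^nx^{a-n}=\theta_d\,\frac{x^{a-1}}{d^{n-2}}\le\theta_d.$$
In both cases $[w^{n-1}]G_d\ge-\theta_d$. ∎

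We now combine the two lemmas. Let $\Theta=\sum_i\theta_{d_i}$. Since $n\varepsilon<2$, every coefficient of $t^{n\varepsilon-2}$ is positive. Lemma B.2 and (7) give
$$H/H(0)\succeq_{n-1}0,\qquad [w^{n-1}]\,H/H(0)>\Theta. \tag{8}$$

Next, $W(0)=0$, and Jensen's inequality gives $c:=W'(0)=\sum_ix_i^{a-1}\ge n+1$. Integrating the second identity in (7) and applying Lemma B.3 yields
$$\frac W{cw}=1-J+\frac\Theta{nc}w^{n-1}+O(w^n)$$
for a polynomial $J\succeq0$ with $J(0)=0$. Consequently,
$$\Big(\frac{cw}W\Big)^n=(1-J)^{-n}-\frac\Theta cw^{n-1}+O(w^n).$$
The series $(1-J)^{-n}$ has nonnegative coefficients and constant term one. By (8),
$$[w^{n-1}]\;\frac H{H(0)}\Big(\frac{cw}W\Big)^n>\Theta-\frac\Theta c\ge0.$$
Hence (6) is positive. ∎

### B.2 Proof of Proposition 4.3

We may assume $n\ge2$. Let $Z_j=r_K-r_j$ and $N(y)=\sum_{j\le n}(y_j)_+^a$. Then $\Pr[Z\ge y]=\varphi_K(y,0)$, where the inequality is coordinatewise. Equation (1) gives two facts:

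- If $N(y)\ge1$, then $\Pr[Z\ge y]=0$.
- If $0<\delta<1$ and $N(y)=1-\delta^a$, then $\Pr[Z\ge y-\delta\mathbf 1]=\delta^a$.

Fix $c_0>0$ with $n(2c_0)^a\le1/2$. On $[c_0/2,1]^n$, all partial derivatives of $N$ lie in $[c_1,a]$, where $c_1=a(c_0/2)^{a-1}$. Put $L=(na+1)/c_1$.

For small $\delta$, let $(y_1,\dots,y_{n-1})$ range over a grid of spacing $L\delta$ in $[c_0,2c_0]^{n-1}$. For each grid point, choose $y_n\in[c_0,1]$ with $N(y)=1-\delta^a$. This gives at least $(c_0/(L\delta))^{n-1}$ events $\{Z\ge y-\delta\mathbf 1\}$, each of probability $\delta^a$.

For distinct points $y,y'$, the coordinatewise maximum satisfies
$$N\big((y\vee y')-\delta\mathbf 1\big)\ge1-\delta^a+c_1L\delta-na\delta\ge1,$$
where we used $\delta^a\le\delta$. The events therefore have pairwise null intersections, so
$$(c_0/L)^{n-1}\delta^{a-n+1}\le1.$$
Letting $\delta\downarrow0$ gives $a\ge n-1$. ∎

### B.3 Proof of Lemma B.1

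If all $q_j\le2$, then $v''$ is nonincreasing and $h\ge0$. For $K=3$, expression (3) equals $\sum_i(1-\gamma_i/S)h_i\ge0$.

For the second claim, write $R=v''=\sum_jc_jp^{-\beta_j}$ with $\beta_j\in[1/2,1]$. Let $m_1,m_2$ be the first two moments of $\beta_j$ under weights proportional to $c_jp^{-\beta_j}$. Then
$$pR'/R=-m_1,\qquad p^2R''/R=m_1+m_2,\qquad m_1^2\le m_2\le\tfrac32m_1-\tfrac12.$$
The derivative of $h=-R'/R^2>0$ has the sign of $2m_1^2-m_1-m_2\le0$. The derivative of $\gamma h=-R'/R^3$ has the sign of
$$3m_1^2-m_1-m_2\ge(3m_1-1)(m_1-\tfrac12)\ge0.$$
Thus $1/h$ and $\gamma h$ are both nondecreasing. In particular, $g'''\ge0$.

Let $e_k$ be the elementary symmetric polynomials of $h_1,\dots,h_4$. Carrying out the two differentiations in (2) gives
$$\frac{S^3\rho_4}{\gamma_1\gamma_2\gamma_3\gamma_4}=2e_2-3e_1\bar h+3\bar h^2+\sum_i\Big(1-\frac{\gamma_i}S\Big)\frac{g_i'''(0)}{\gamma_i}.$$
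The last two terms are nonnegative. Chebyshev's sum inequality gives $S\ge\frac14\big(\sum_i\gamma_ih_i\big)\big(\sum_i1/h_i\big)$, that is, $\bar h\le4e_4/e_3$. Newton's inequalities give $e_2e_3\ge6e_1e_4$. Hence $3e_1\bar h\le2e_2$, and $\rho_4\ge0$. ∎

## C Proofs of results for hybrid regularizers

### C.1 Proof of Theorem 5.1

Put $k=2-q>1$ and $R=v''$. For the two hybrids, $R$ equals $p^{-k}+B/p$ and $p^{-k}+B/(1-p)$, respectively. In both cases, $v'(0+)=-\infty$ and $\gamma(0+)=h(0+)=0$.

**Four arms.** As in [4, 6], we test the sign of a mixed derivative. Suppose that $v$ is 4-representable, so that (3) is nonnegative. Letting $(p_1,p_2,p_3,p_4)\to(0,0,1-p,p)$ gives $h(p)\ge h(1-p)$ for every $p\in(0,1)$. Exchanging $p$ and $1-p$ gives equality, and hence $h(1-)=h(0+)=0$.

However, $h=-R'/R^2$ has a positive limit at $1$ for the first hybrid, including when $B=0$. For the second hybrid with $B>0$, the limit is $-1/B$. Therefore $\kappa\le3$ in all cases.

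**Three arms.** The first hybrid is 3-representable by Lemmas B.1 and 3.3(a).

For the second, letting the probability vector tend to $(\frac12,\frac12,0)$ in (3) shows that $h(1/2)\ge0$ is necessary. This is equivalent to $R'(1/2)\le0$, that is, to $B\le k2^{k-1}$.

Assume this inequality, and put $\ell=h/\gamma=-R'/R$ and $\bar p=1-p$. Direct expansion gives
$$(p\bar p)^2R(p)R(\bar p)\big(\ell(p)+\ell(\bar p)\big)=k(p\bar p)^{1-k}+(k-1)B\,\frac{p^{k+2}+\bar p^{\,k+2}}{(p\bar p)^k}-B^2.$$
The right side is smallest at $p=1/2$, where the left side is nonnegative by assumption. Thus $\ell(p)+\ell(1-p)\ge0$ for every $p$.

The function $R$ is a sum of log-convex functions and is therefore log-convex. So $\ell$ is nonincreasing, and $\ell(p_i)+\ell(p_j)\ge0$ whenever $p_i+p_j\le1$. For $K=3$, expression (3) equals
$$\frac1S\sum_{i<j}\gamma_i\gamma_j\big(\ell(p_i)+\ell(p_j)\big)\ge0.$$
Lemma 3.3(a) completes the proof. ∎

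### C.2 Proof of Proposition 5.2

By Theorem 4.1, the exponents satisfy the hypothesis of Lemma B.1, so $\rho_K\ge0$. Let $q$ be the smallest exponent. If $q\le1$, Lemma 3.3(a) applies. If $q=1+1/(K-2)$, all exponents coincide and Theorem 4.1 applies.

In the remaining case, normalize $v'(0+)=0$. As $p\downarrow0$, we have $g'=\gamma=O(p^{2-q})\to0$. When $K=4$, we also have $g''=\gamma h=O(p^{3-2q})\to0$. Hence $g\in C^{K-2}(\mathbb R)$, and Lemma 3.3(b) applies. ∎
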